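# Random Labels Are the Hardest to Interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mistake bound of Liang and Recht for the minimum-norm interpolating classifier (MNIC) depends on the labels only through the norm of the interpolant. We ask which labels make this norm largest. For every kernel, input distribution and sample size, the answer is purely random labels: adding label noise can only increase the $p$th moment of the norm, for $0<p\le2$. The proof shows that an expected log-determinant is concave in the sampling distribution. The statement fails for every $p>2$ and for the maximum-margin classifier. Among quadratic forms $y^\top F(K)y$ in the kernel matrix, it holds exactly when $F$ is operator decreasing. We deduce that, for universal kernels, the mean ratio of the squared norm to its random-label value converges to the Bayes risk under mild conditions. Random labels also control mistakes: the quantity $R^2B^2$ in the generalization bound can be replaced by the number of random labels that can be fit at norm $B$. The resulting rate is minimax optimal for each individual kernel.

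## 1 Introduction

A standard way to test a complexity measure is to replace the labels of a data set by coin flips and fit the model again. Since the experiments of Zhang et al. (2017), a useful measure has been expected to go up. It is not clear why it must. Random labels are typical rather than adversarial, and a labeling rule designed against the model could plausibly be much harder to fit than noise.

The question is concrete for minimum-norm interpolation. Liang and Recht (2021) showed that MNIC makes at most $R^2B_n^2$ mistakes on $n$ examples, where $R$ bounds the norm of the features and $B_n^2=y^\top K^{-1}y$ is the squared norm of the interpolant. They then estimated $B_n$ under several favorable models. For random labels, the mean of $B_n^2$ is $\operatorname{tr}K^{-1}$. Labels chosen after seeing the inputs can make $B_n^2$ almost $n$ times larger.

We show that i.i.d. data cannot exploit any of this room on average. For every kernel and every distribution with binary labels,
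$$
\mathbb E[B_n^2]\le \mathbb E[\operatorname{tr}K^{-1}]\qquad\text{and}\qquad \mathbb E\left[\frac{B_n^2}{\operatorname{tr}K^{-1}}\right]\le1 .
$$
We assume only that $K$ is invertible. The phenomenon is specific to the interpolation norm and its close relatives. The inverse squared margin, the training error of ridge regression and the training loss of gradient flow can all be larger in expectation on true labels than on random ones.

The inequality also holds for real labels, so it applies to the part of the regression function that the kernel approximates poorly. This removes the assumption that the regression function lies in the Reproducing Kernel Hilbert Space (RKHS). It also identifies what the ratio above measures. On the sphere, for example, its mean converges to the Bayes risk for every universal dot-product kernel and every labeling rule.

Finally, we show that a norm below the random-label level certifies generalization. A majority vote of MNIC iterates has error at most $7\,\mathbb E[T_n]/n$, where $T_n$ is the largest number of sample points on which random labels can be fit with mean squared norm $B_n^2$. This number never exceeds $R^2B_n^2$ and can be exponentially smaller.

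## 2 Related Work

Belkin, Ma and Mandal (2018) observed that the norm of kernel interpolants grows with label noise, and proved a lower bound for the Gaussian kernel. Arora et al. (2019) used $y^\top K^{-1}y$ and the speed of gradient descent to distinguish true from random labels in experiments. Our results show that the first comparison holds for all distributions and the second does not. Under a Gaussian universality ansatz, the risk formulas of Simon et al. (2021), also used by Zhou et al. (2023), make noise the worst target of a given variance. Without such an ansatz, the norm bounds we know of assume a regression function in the RKHS, as Liang and Recht do, or use a particular kernel or data model, or pass through the smallest eigenvalue of $K$. The last step can lose a factor of $n$.

The closest precedents are in geometric probability. Wagner and Welzl (2001) proved that, among absolutely continuous distributions, symmetric ones maximize the probability that the convex hull of a sample contains the origin. In learning terms, random labels are the least likely to be linearly separable. Buja, Logan, Reeds and Shepp (1994) proved $\mathbb E\|Z-Z'\|^p\le\mathbb E\|Z+Z'\|^p$ for i.i.d. Euclidean vectors and $0<p\le2$. Our main theorem is an $n$-point relative of that inequality. Its proof uses the negative definite kernels of Schoenberg (1938). Proving concavity in a sampling distribution by freezing all but two draws is an idea that Dughmi, Roughgarden and Yan (2011) and Dughmi (2011) used for matroid rank functions.

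Existing generalization bounds for MNIC scale with $R^2B^2$ (Liang and Recht, 2021; Raginsky and Recht, 2026), as do the sharp margin bounds of Larsen and Schalburg (2025) and Hanneke and Kontorovich (2026). Fat-shattering bounds adapt to the kernel but carry logarithmic factors (Shawe-Taylor et al., 1998; Belkin, 2018). One-inclusion graph predictors remove these factors, but are not known to be efficient in general (Haussler, Littlestone and Warmuth, 1994; Aden-Ali et al., 2023). We borrow from those two papers the device of aggregating only the later iterates, and obtain the optimal expected error from least squares alone.

## 3 A Norm Inequality for MNIC

Let $k$ be a measurable positive semidefinite kernel on $\mathcal X$, with RKHS $\mathcal H$ and embedding $\varphi_x$. Let $S_n=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal X\times\mathbb R$. Write $X$ for the inputs, $y$ for the label vector and $K$ for the kernel matrix. Labels are *binary* if they lie in $\{\pm1\}$. Until Section 7 we assume that $K$ is almost surely invertible.

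The MNIC $\widehat f_{S_n}$ is the function of least norm in $\mathcal H$ with $f(x_i)=y_i$ for all $i$. Its squared norm is $B_n^2=y^\top K^{-1}y$. Following Liang and Recht, set
$$
s_i=\operatorname{dist}\big(\varphi_{x_i},\operatorname{span}\{\varphi_{x_j}:j<i\}\big),\qquad
s_{S_n\setminus i}=\operatorname{dist}\big(\varphi_{x_i},\operatorname{span}\{\varphi_{x_j}:j\le n,\ j\ne i\}\big).
$$
Recall that $(K^{-1})_{ii}=s_{S_n\setminus i}^{-2}$.

Let $B_n(q)$ be the norm of MNIC after each label is negated independently with probability $q$. At $q=1/2$ the cross terms have mean zero, so
$$
\mathbb E\big[B_n(1/2)^2\mid S_n\big]=\sum_{i=1}^n\frac{y_i^2}{s_{S_n\setminus i}^2}.\tag{3.1}
$$
For binary labels this equals $\operatorname{tr}K^{-1}$, and we define
$$
Q_n=\frac{B_n^2}{\operatorname{tr}K^{-1}} .
$$

Our analysis rests on the following lemma, which is proved in the next section. Write $K_\lambda=K+\lambda I$.

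**Lemma 3.1.** *Let $k$ be bounded. Fix $\lambda>0$ and $a,b\ge0$ with $a+b>0$. Then*
$$
\Psi(\mathcal D)=\mathbb E_{S_n\sim\mathcal D^n}\log\Big[\det K_\lambda\cdot\big(a+b\operatorname{tr}K_\lambda^{-1}+y^\top K_\lambda^{-1}y\big)\Big]
$$
*is concave on the set of distributions with bounded labels.*

Random labels lie midway between a distribution and its negation. Concavity therefore gives our main result, in which expectations may be infinite.

**Theorem 3.2.** *Let $W=1$ or $W=\operatorname{tr}K^{-1}$. For every kernel, distribution and sample size, and every $0<p\le2$, the function*
$$
q\mapsto\mathbb E\Big[\big(B_n(q)^2/W\big)^{p/2}\Big]
$$
*is nondecreasing on $[0,1/2]$. In particular, binary labels satisfy*
$$
\mathbb E[B_n^2]\le\mathbb E[\operatorname{tr}K^{-1}]\qquad\text{and}\qquad\mathbb E[Q_n]\le1.\tag{3.2}
$$

**Proof.** Suppose first that the kernel and labels are bounded. Let $\bar{\mathcal D}$ be $\mathcal D$ with the label negated. The noisy sample is i.i.d. from $\mathcal D_q=(1-q)\mathcal D+q\bar{\mathcal D}$. Negating all labels preserves $y^\top K_\lambda^{-1}y$, so $\Psi(\mathcal D_q)=\Psi(\mathcal D_{1-q})$. A concave function with this symmetry is nondecreasing on $[0,1/2]$.

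Let $W_\lambda$ be $1$ or $\operatorname{tr}K_\lambda^{-1}$, matching $W$. Given $t>0$, choose $a,b$ so that $a+b\operatorname{tr}K_\lambda^{-1}=W_\lambda/t$. Subtracting $\mathbb E\log(W_\lambda\det K_\lambda/t)$, which does not depend on $q$, shows that
$$
q\mapsto\mathbb E_{\mathcal D_q^n}\log\Big(1+t\,\frac{y^\top K_\lambda^{-1}y}{W_\lambda}\Big)\quad\text{is nondecreasing on }[0,1/2].\tag{3.3}
$$

Statement (3.3) passes to $\lambda=0$. When $W=1$ this follows from monotone convergence. Otherwise the ratio is at most $\|y\|^2$, and bounded convergence applies.

To remove boundedness, apply (3.3) to $\mathcal D$ conditioned on $k(x,x)$ and the absolute value of the label being at most $M$. This gives (3.3) with the integrand multiplied by the indicator that all $n$ examples satisfy the condition. Let $M\to\infty$ and use monotone convergence.

For $0<r<1$ we have $\int_0^\infty\log(1+tu)\,t^{-1-r}dt=c_ru^r$ with $0<c_r<\infty$. Integrating (3.3) therefore proves the claim for $p=2r<2$. For $p=2$, use $t^{-1}\log(1+tu)\uparrow u$ as $t\downarrow0$. Comparing $q=0$ with $q=1/2$ and using (3.1) gives (3.2). ∎

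Independence cannot be weakened to exchangeability. If $K=I-(1-\epsilon)\mathbf 1\mathbf 1^\top/n$ and $y=\mathbf 1$, then $Q_n\to n$ as $\epsilon\to0$.

It also matters that both sides of (3.2) use the same $n$. A randomly labeled sample of size about $2n$ contains $n$ correctly labeled points, which gives an easy comparison across sample sizes. But doubling $n$ can increase the norm by an arbitrary factor, or make interpolation impossible.

## 4 Proof of Lemma 3.1 and Its Geometry

We use two standard facts. First, sums, products and exponentials of positive semidefinite kernels are positive semidefinite. Second, if $G$ is a bounded measurable positive semidefinite kernel and $\nu$ is a finite signed measure, then
$$
\iint G\,d\nu\,d\nu\ge0.\tag{4.1}
$$
To see this, write $\nu=h\nu_0$ with $h$ bounded and $\nu_0$ a probability measure. Draw $z_1,\dots,z_M$ from $\nu_0$, take the expectation of $M^{-2}\sum_{i,j}h(z_i)h(z_j)G(z_i,z_j)\ge0$, and let $M\to\infty$.

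**Algebraic proof.** For $n=1$, $\Psi$ is linear, so assume $n\ge2$. Write $z_i=(x_i,y_i)$, and let $D(z_1,\dots,z_n)$ be the expression inside the logarithm. It is symmetric, bounded and bounded away from zero. Along a segment $\mathcal D+\theta\nu$, where $\nu$ has total mass zero, $\Psi$ is a polynomial in $\theta$ with second derivative
$$
n(n-1)\;\mathbb E_{z_3,\dots,z_n}\iint\log D\;d\nu(z_1)\,d\nu(z_2).
$$
We show that the double integral is nonpositive for all fixed $z_3,\dots,z_n$.

Let $K_0$ be the block of $K_\lambda$ on these $n-2$ points, and let $y_0$ be their label vector. Put
$$
t_0=a+b\operatorname{tr}K_0^{-1}+y_0^\top K_0^{-1}y_0\ge0 .
$$
For $i=1,2$, let $k_i=(k(x_i,x_j))_{j\ge3}$ and $\ell_i=K_0^{-1}k_i$, and let $e_i=y_i-\ell_i^\top y_0$ be the prediction error at $z_i$. Define
$$
c_{ij}=k(x_i,x_j)-k_i^\top K_0^{-1}k_j,\qquad
\gamma_{ij}=b\,\ell_i^\top\ell_j+e_ie_j,\qquad
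\sigma_i^2=c_{ii}+\lambda .
$$
As functions of $(z_1,z_2)$, both $c_{12}$ and $\gamma_{12}$ are positive semidefinite kernels. The first is a Schur complement and the second is an inner product.

Block elimination gives $\det K_\lambda=\det K_0\det C$ and
$$
K_\lambda^{-1}=\begin{bmatrix}0&0\\0&K_0^{-1}\end{bmatrix}+VC^{-1}V^\top,\qquad
C=\begin{bmatrix}\sigma_1^2&c_{12}\\c_{12}&\sigma_2^2\end{bmatrix},\qquad
V=\begin{bmatrix}1&0\\0&1\\-\ell_1&-\ell_2\end{bmatrix}.
$$
The matrix $\Gamma=V^\top(bI+yy^\top)V$ has entries $b\delta_{ij}+\gamma_{ij}$. Hence
$$
\begin{aligned}
\frac{D}{\det K_0}&=\det C\,\big(t_0+\operatorname{tr}(C^{-1}\Gamma)\big)\\
&=t_0(\sigma_1^2\sigma_2^2-c_{12}^2)+\sigma_2^2(b+\gamma_{11})+\sigma_1^2(b+\gamma_{22})-2c_{12}\gamma_{12}.
\end{aligned}
$$
Thus $D=\det K_0\cdot\sigma_1^2\sigma_2^2\cdot H$, where
$$
H=\alpha_1+\alpha_2-\kappa_{12},\qquad
\alpha_i=\frac{t_0}2+\frac{b+\gamma_{ii}}{\sigma_i^2},\qquad
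\kappa_{ij}=\frac{t_0c_{ij}^2+2c_{ij}\gamma_{ij}}{\sigma_i^2\sigma_j^2}.\tag{4.2}
$$
Here $\alpha_i$ depends only on $z_i$, and $\kappa_{12}$ is a positive semidefinite kernel. It follows that $e^{-uH}=e^{-u\alpha_1}e^{-u\alpha_2}e^{u\kappa_{12}}$ is positive semidefinite for every $u>0$.

Since $\nu$ has mass zero, any function of at most one of $z_1,z_2$ has double integral zero. Using $\log H=\int_0^\infty(e^{-u}-e^{-uH})\,du/u$ and then (4.1), we obtain
$$
\iint\log D\,d\nu\,d\nu=\iint\log H\,d\nu\,d\nu=-\int_0^\infty\Big(\iint e^{-uH}d\nu\,d\nu\Big)\frac{du}{u}\le0 .
$$
Fubini's theorem applies because $\int_0^\infty|e^{-u}-e^{-uH}|\,du/u=|\log H|$ is bounded. ∎

**Geometric interpretation.** For binary labels, consider the simplex with vertices $0,y_1\varphi_{x_1},\dots,y_n\varphi_{x_n}$. Its altitude from the origin is $1/B_n$, and its altitude from vertex $i$ is $s_{S_n\setminus i}$. If $A_0,A_1,\dots,A_n$ are the areas of the opposite facets, then
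$$
Q_n=\frac{A_0^2}{A_1^2+\dots+A_n^2}.
$$
The Pythagorean theorem for simplices gives $Q_n=1$ when the edges at the origin are orthogonal. In this sense, (3.2) says that a corner with i.i.d. edges is never obtuse on average.

**The case of equality.** For binary labels, let $\eta(x)$ be the conditional mean of the label given $x$. Call $k$ *universal* if it is continuous on a compact metric space $\mathcal X$ and $\mathcal H$ is dense in $C(\mathcal X)$. For such kernels, random labels are the only maximizer, even with two examples.

**Proposition 4.1.** *If $k$ is universal and $n\ge2$, then $\mathbb E[Q_n]=1$ if and only if $\eta=0$ almost surely.*

The proof is in Appendix A.

**Several classes.** Lemma 3.1 holds for vector labels, with $\operatorname{tr}(Y^\top K_\lambda^{-1}Y)$ as the quadratic form and $\langle e_i,e_j\rangle$ in place of $e_ie_j$. For one-hot labels, $\Psi$ is invariant under permutations of the classes. Averaging $\mathcal D$ over these permutations shows that uniformly random classes maximize the same moments.

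## 5 Ridge Regression and Other Measures of Difficulty

For regularized least-squares classification, the mistake bound of Liang and Recht uses $y^\top K_\lambda^{-1}y$ in place of $B_n^2$. Statement (3.3) was proved for every $\lambda>0$, so Theorem 3.2 holds for this quantity as well, whether or not $K$ is invertible.

Many other measures of difficulty have the form $y^\top F(K)y$, whose mean over random labels is $\operatorname{tr}F(K)$. We can determine exactly which of them are always maximized by random labels. The proofs for this section are in Appendix B.

**Theorem 5.1.** *For a continuous function $F:(0,\infty)\to\mathbb R$, the following are equivalent.*

1. *We have $\mathbb E[y^\top F(K)y]\le\mathbb E[\operatorname{tr}F(K)]$ for every $n$, kernel and distribution with binary labels for which the spectrum of $K$ lies almost surely in a deterministic compact subset of $(0,\infty)$.*
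2. *$F$ is operator decreasing. That is, $F(A)\succeq F(A')$ for all symmetric matrices $0\prec A\preceq A'$.*

The powers $u^{-r}$ with $0<r\le1$ are operator decreasing. The functions $\lambda^2/(u+\lambda)^2$ and $e^{-2tu}$ are not. These give the training error of ridge regression and the training loss of gradient flow at time $t$. So at any prescribed time, there are problems on which gradient flow has fit the true labels less well than it would have fit noise.

Two further extensions of Theorem 3.2 fail already with two examples.

**Proposition 5.2.** *Let $n=2$.*

1. *For every $p>2$, there are a bounded kernel and a distribution with binary labels such that $\mathbb E[B_n^p]>\mathbb E[B_n(1/2)^p]$.*
2. *There are a bounded kernel and a distribution for which the inverse squared margin $\min\{\|f\|_K^2:y_if(x_i)\ge1\text{ for all }i\}$ has a strictly larger mean on the true labels than on random labels.*

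## 6 Noise and Norm Growth

We now take binary labels and assume $R^2=\sup_xk(x,x)<\infty$. Liang and Recht bound $\mathbb E[B_n^2\mid X]$ by $\|\eta\|_K^2$ plus a noise term. This bound is infinite when $\eta\notin\mathcal H$. Theorem 3.2 lets us charge any approximation error as if it were noise.

For $W=1$ or $W=\operatorname{tr}K^{-1}$, define
$$
\|g\|_W^2=\mathbb E\Big[\frac1W\sum_{i=1}^n\frac{g(x_i)^2}{s_{S_n\setminus i}^2}\Big].
$$

**Theorem 6.1.** *For every $f\in\mathcal H$,*
$$
\big\|\sqrt{1-\eta^2}\big\|_W^2\;\le\;\mathbb E\Big[\frac{B_n^2}{W}\Big]\;\le\;\big\|\sqrt{1-\eta^2}\big\|_W^2+\Big(\|f\|_K\sqrt{\mathbb E[1/W]}+\|\eta-f\|_W\Big)^2 .
$$

**Proof.** Let $B[g]$ be the norm of the interpolant of $g(x_1),\dots,g(x_n)$. As Liang and Recht observe, conditional independence of the labels gives
$$
\mathbb E[B_n^2\mid X]=\sum_{i=1}^n\frac{1-\eta(x_i)^2}{s_{S_n\setminus i}^2}+B[\eta]^2 .
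$$
This proves the lower bound. For the upper bound, $B[\eta]\le B[f]+B[\eta-f]$ and $B[f]\le\|f\|_K$. Theorem 3.2 and (3.1), applied to the real labels $(\eta-f)(x_i)$, give $\mathbb E\big[B[\eta-f]^2/W\big]\le\|\eta-f\|_W^2$. Minkowski's inequality completes the proof. ∎

Take $W=1$, so that $\|g\|_W^2=n\,\mathbb E[g(x_n)^2/s_n^2]$ by exchangeability. The mistake bound $R^2B_n^2$ then yields, for every $f\in\mathcal H$ and with no assumption on $\eta$,
$$
\frac1n\sum_{i=1}^n\mathbb P\big[y_i\widehat f_{S_{i-1}}(x_i)\le0\big]\le R^2\,\mathbb E\Big[\frac{1-\eta(x_n)^2}{s_n^2}\Big]+R^2\left(\frac{\|f\|_K}{\sqrt n}+\sqrt{\mathbb E\Big[\frac{(\eta-f)(x_n)^2}{s_n^2}\Big]}\right)^2 .
$$

Taking $W=\operatorname{tr}K^{-1}$ removes the conditioning of $K$ from the error term. Define
$$
w_i=\frac{s_{S_n\setminus i}^{-2}}{\operatorname{tr}K^{-1}},\qquad\mathcal E_n=\sum_{i=1}^nw_i\big(1-\eta(x_i)^2\big).
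$$
The weights sum to one, so $\mathcal E_n$ is a weighted form of the Bayes risk for the squared loss. Since $\operatorname{tr}K^{-1}\ge n/R^2$,
$$
0\le\mathbb E[Q_n]-\mathbb E[\mathcal E_n]\le\inf_{f\in\mathcal H}\Big(\frac{R\|f\|_K}{\sqrt n}+\|\eta-f\|_W\Big)^2 .\tag{6.1}
$$

**Corollary 6.2.** *Let $k$ be universal and let the input distribution have no atoms.*

1. *If $\eta$ is continuous, then $\mathbb E[Q_n]-\mathbb E[\mathcal E_n]\to0$, uniformly over the input distribution.*
2. *If two classes occupy disjoint closed sets and each label is flipped with probability $q$, then $\mathbb E[Q_n]\to4q(1-q)$.*
3. *If the inputs are uniform on a sphere and $k$ is rotation invariant, then $\mathbb E[Q_n]\to\mathbb E[1-\eta(x)^2]$ for every measurable $\eta$.*

**Proof.** We have $\|g\|_W\le\|g\|_\infty$, so (6.1) and universality give the first claim. In the second, $\eta=\pm(1-2q)$ extends continuously to $\mathcal X$, and $\mathcal E_n=4q(1-q)$. In the third, $A\mapsto\mathbb E\sum_iw_i\mathbf 1\{x_i\in A\}$ is a rotation-invariant probability measure, hence uniform. Thus $\|\cdot\|_W$ is the $L^2$ norm, in which $\mathcal H$ is dense. ∎

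The corollary covers the Gaussian kernel with a discontinuous $\eta$. It requires no moment condition on $K^{-1}$ and no convergence of the interpolants.

## 7 Random Labels and Mistakes

We finish by using random labels as the unit in which the norm is measured. Labels are binary. We no longer require $K$ to be invertible, only that MNIC exists. Let $K_A$ be the kernel matrix of the examples indexed by $A$, with $\operatorname{tr}K_A^{-1}=\infty$ if it is singular. Define
$$
T_n=\max\big\{|A|:A\subseteq\{1,\dots,n\},\ \operatorname{tr}K_A^{-1}\le B_n^2\big\}.
$$

**Theorem 7.1.**

1. *Present any data set in uniformly random order. For $1\le m\le n$, the expected number of rounds $i>m$ with $y_i\widehat f_{S_{i-1}}(x_i)\le0$ is at most $T_n(1+\ln(n/m))$.*
2. *For i.i.d. data and even $n$, the majority vote of the signs of $\widehat f_{S_i}$, $n/2\le i<n$, misclassifies a fresh example with probability at most $7\,\mathbb E[T_n]/n$.*

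**Proof.** Put $\tau=(T_n+1)/B_n^2$, which does not depend on the order. Among any $i$ of the examples, at most $T_n$ have squared distance at least $\tau$ from the span of the other $i-1$. Otherwise, take a set $A$ of $T_n+1$ such examples. Deleting the rest only increases their distances, so $\operatorname{tr}K_A^{-1}\le(T_n+1)/\tau=B_n^2$, contradicting the definition of $T_n$. Since the $i$th example is uniform among the first $i$,
$$
\mathbb P[s_i^2\ge\tau]\le T_n/i .
$$

For the other rounds, use Lemma 3.1 of Liang and Recht (2021), which states that
$$
\big(y_i-\widehat f_{S_{i-1}}(x_i)\big)^2=s_i^2\big(\|\widehat f_{S_i}\|_K^2-\|\widehat f_{S_{i-1}}\|_K^2\big).
$$
A mistake with $s_i^2<\tau$ raises the squared norm by more than $1/\tau$. The increments are nonnegative and sum to $(T_n+1)/\tau$, so there are at most $T_n$ such mistakes. Adding $\sum_{i=m+1}^nT_n/i$ proves the first claim.

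If the vote is wrong, at least $n/4$ voters are wrong. Markov's inequality and the first claim with $m=n/2$ bound this probability by $4(1+\ln2)\,\mathbb E[T_n]/n$. ∎

To estimate $T_n$, suppose every $\varphi_{x_i}$ lies within distance $\delta$ of a subspace of dimension $N$. Then
$$
T_n\le2N+\delta^2B_n^2.\tag{7.1}
$$
Indeed, if $|A|=m>N$, the smallest $m-N$ eigenvalues of $K_A$ sum to at most $m\delta^2$. By Cauchy–Schwarz, $\operatorname{tr}K_A^{-1}\ge(m-N)^2/(m\delta^2)\ge(m-2N)/\delta^2$.

The choice $N=0$ recovers $R^2B_n^2$. For the Gaussian kernel on a bounded subset of $\mathbb R^d$, truncating the Taylor expansion of the features gives $T_n=O(\log^d(2+B_n))$.

Theorems 6.1 and 7.1 can also be combined. Take the Laplace kernel on $[0,1]^d$ with $d\ge2$, a bounded input density, and noiseless classes that meet along a smooth boundary. Here $\eta$ is discontinuous. Appendix C shows that $\mathbb E[B_n^2]=O(n)$. This estimate gives no decay in the bound $R^2\,\mathbb E[B_n^2]/n$, whereas Theorem 7.1 gives error $O(n^{-1/(d+1)})$.

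For worst-case distributions, no other function of the norm does better. Let $T(B)$ be the largest size of a set $A\subseteq\mathcal X$ with $\operatorname{tr}K_A^{-1}\le B^2$. Let $\mathcal P_B$ consist of the distributions whose binary labels almost surely equal $f(x)$ for some $f$ with $\|f\|_K\le B$. On $\mathcal P_B$ the vote has error at most $7\,T(B)/n$, and it does not need to know $B$.

**Proposition 7.2.** *Fix any kernel, and suppose $8\le T(B)\le n$. Every learning rule trained on $n$ examples has expected error at least $T(B)/(150n)$ on some distribution in $\mathcal P_B$.*

The proof is in Appendix C.

## 8 Conclusions and Future Work

For minimum-norm interpolation, random labels are an exact worst case in expectation. Comparing with them gives the asymptotics of norm growth outside the RKHS and a generalization rate that is optimal for each kernel.

Our tail information is limited to $\mathbb P[Q_n\ge t]\le1/t$. Random labels give an exponential tail. Proposition 5.2 rules out comparing higher moments of the norm with constant one, but not with larger constants. Does $Q_n$ have a distribution-free exponential tail? Our counterexamples also use features of unequal length, and we do not know which of them persist when $k(x,x)$ is constant.

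## Appendix A. Proof of Proposition 4.1

Use the notation of Section 4 with $\lambda=a=0$ and $b=1$, and with all labels set to zero in $t_0$ and $\gamma$. The algebra there is valid whenever $K$ is invertible. It gives
$$
H=\frac{\det C\cdot\operatorname{tr}K^{-1}}{\sigma_1^2\sigma_2^2},\qquad (K^{-1})_{12}=-\frac{c_{12}}{\det C}.
$$
Expanding $y^\top K^{-1}y$ and using exchangeability,
$$
1-\mathbb E[Q_n]=n(n-1)\,\mathbb E\Big[\eta(x_1)\eta(x_2)\frac{c_{12}}{\sigma_1^2\sigma_2^2H}\Big].
$$
This vanishes if $\eta=0$.

For the converse, condition on $x_3,\dots,x_n$ and put $h_u(x_i)=\sigma_i^{-2}e^{-u\alpha_i}$. This function is bounded for each $u>0$, because $\alpha_i\ge\sigma_i^{-2}$. By (4.2),
$$
\frac{c_{12}}{\sigma_1^2\sigma_2^2H}=\int_0^\infty\sum_{j\ge0}\frac{u^j}{j!}\,h_u(x_1)h_u(x_2)\,c_{12}\kappa_{12}^j\;du .
$$
We have $|c_{12}|\le\sigma_1\sigma_2$ and
$$
|\kappa_{12}|\le\tfrac12(\kappa_{11}+\kappa_{22})=\alpha_1+\alpha_2-\sigma_1^{-2}-\sigma_2^{-2}.
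$$
The absolute values of the terms therefore sum to at most $(\sigma_1\sigma_2)^{-1}e^{-u(\sigma_1^{-2}+\sigma_2^{-2})}$. This is bounded for fixed $u$, and its integral over $u$ is at most $1/2$. We may thus take expectations term by term, and each term contributes a nonnegative amount by (4.1).

Suppose $\mathbb E[Q_n]=1$. Then the contribution of $j=0$ vanishes for almost all $x_3,\dots,x_n$ and $u$. Fix such values, let $\mu$ be the input distribution, and put $\nu=\eta h_u\mu$. The vanishing contribution is the squared distance from $\int\varphi_x\,d\nu(x)$ to the span of $\varphi_{x_3},\dots,\varphi_{x_n}$.

Hence $\nu$ agrees on $\mathcal H$ with a linear combination of point masses at $x_3,\dots,x_n$. By universality the two measures are equal. But $\mu$ has no atoms, since $K$ is almost surely invertible and $n\ge2$. So $\nu=0$. As $h_u>0$ almost everywhere, $\eta=0$ almost surely. ∎

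## Appendix B. Proofs for Section 5

**Proof of Theorem 5.1.** Suppose $F$ is operator decreasing. Loewner's theorem (Bhatia, 1997, Section V.4) states that
$$
F(u)=\beta_0-\beta_1u+\int_{[0,\infty)}\Big(\frac1{u+\lambda}-\frac{\lambda}{1+\lambda^2}\Big)d\omega(\lambda),
$$
where $\beta_1\ge0$ and $\omega$ is a positive measure with $\int(1+\lambda^2)^{-1}d\omega<\infty$. On compact subsets of $(0,\infty)$ the integrand is uniformly $O((1+\lambda^2)^{-1})$, so we can check each component separately.

Constants give equality because $\|y\|^2=n$. The resolvents are covered by Theorem 3.2 and its ridge version. For the linear term,
$$
\mathbb E[y^\top Ky-\operatorname{tr}K]=n(n-1)\,\mathbb E[y_1y_2k(x_1,x_2)]\ge0
$$
by (4.1). This proves statement 1.

The representation also shows that a nonconstant operator decreasing $F$ has $-F'(u)\ge c/u^2$ for some $c>0$ and all large $u$. This excludes the two examples given after the theorem.

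Conversely, assume statement 1. Let $A\succ0$ and $E\succeq0$ be $m\times m$ matrices, and let $v$ be a unit vector. We must show that $v^\top F(A+E)v\le v^\top F(A)v$. Choose an orthonormal basis in which $A=\operatorname{diag}(a_1,\dots,a_m)$ and all $v_j\ge0$. By continuity we may assume that all $v_j>0$.

Let the inputs be uniform on $[0,1]$, partitioned into intervals of lengths $v_j^2$, and let every label be $1$. For $x$ in interval $j$ and $x'$ in interval $l$, set
$$
k(x,x')=a_j\mathbf 1\{x=x'\}+\frac{E_{jl}}{n\,v_jv_l}.
$$
The spectrum of $K$ lies almost surely in $[\min_j a_j,\ \max_j a_j+\|E\|/\min_j v_j^2]$, for every $n$.

Let $n_j$ be the number of points in interval $j$. All $n_j$ are positive with probability tending to one. Put $\hat v_j=\sqrt{n_j/n}$ and $\hat E_{jl}=E_{jl}\hat v_j\hat v_l/(v_jv_l)$. In the basis of normalized indicator vectors of the $m$ groups, $K$ acts on their span as $A+\hat E$, and $y$ has coordinates $\sqrt n\,\hat v$. On the orthogonal complement, $K$ has eigenvalues $a_j$ with multiplicities $n_j-1$.

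Since $\hat v\to v$ in probability, bounded convergence gives
$$
\tfrac1n\mathbb E[y^\top F(K)y]\to v^\top F(A+E)v,\qquad
\tfrac1n\mathbb E[\operatorname{tr}F(K)]\to\sum_jv_j^2F(a_j)=v^\top F(A)v .
$$
Statement 1 now gives the required inequality. ∎

**Proof of Proposition 5.2.** Let the inputs be uniform on $[0,1]$. On an interval of length $\theta$, set $v(x)=1$ and give the label $+1$. Elsewhere set $v(x)=1/\epsilon$ and give the label $-1$. For $0\le\rho<1$, use the kernel
$$
k(x,x')=v(x)v(x')\big(\rho+(1-\rho)\mathbf 1\{x=x'\}\big).
$$
With $u_i=y_i/v(x_i)$, we have $B_2^2=(u_1^2+u_2^2-2\rho u_1u_2)/(1-\rho^2)$.

For the first claim, let $r=p/2-1>0$ and $\epsilon=1/2$, and choose $\theta$ so that $\theta=2^{-r-1}(1-\theta)$. The difference $\mathbb E[B_2^p]-\mathbb E[B_2(1/2)^p]$ vanishes at $\rho=0$. Its derivative there is
$$
-p\,\mathbb E\big[u_1u_2(u_1^2+u_2^2)^r\big]=p\,(1-\theta)^2\,2^{-r-1}\big((5/4)^r-1\big)>0 .
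$$
So the difference is positive for small $\rho>0$.

For the second claim, let $\rho=1/2$ and $\theta=1/10$. The constraints are $y_i\langle f,\psi_i\rangle\ge1/v(x_i)$, where $\psi_1,\psi_2$ are unit vectors with inner product $1/2$. As $\epsilon\to0$, the least squared norm has the following limits.

| Points in the first interval | Equal labels | Opposite labels |
|---|---|---|
| both | $4/3$ | $4$ |
| exactly one | $1$ | $4/3$ |
| neither | $0$ | $0$ |

The true labels are equal in the first row and opposite in the second. Random labels average the two columns. The difference of the means therefore tends to $-\frac43\theta^2+\frac13\theta(1-\theta)=\frac1{60}>0$. ∎

## Appendix C. Proofs for Section 7

**The Laplace example.** Let $k(x,x')=e^{-\|x-x'\|}$. Its RKHS on $[0,1]^d$ is the Sobolev space $H^{(d+1)/2}$, with an equivalent norm. Let $\eta$ equal $1$ on a bounded domain in $\mathbb R^d$ with smooth boundary, and $-1$ elsewhere. Constants below do not depend on $n$.

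Let $f$ be $\eta$ mollified at scale $h=n^{-1/d}$. Outside a set of volume $O(h)$, $f$ equals $\eta$ and is locally constant. Its derivatives of order $j$ are $O(h^{-j})$. Hence $\|f\|_{H^j}^2=O(h^{1-2j})$ for integers $j\ge1$, and interpolation between Sobolev spaces gives $\|f\|_K^2=O(h^{-d})=O(n)$.

Let $\Delta$ be the distance from $x_n$ to the nearest other input. A smooth bump of radius $\Delta$ equals $1$ at $x_n$, vanishes at the other inputs, and has squared norm $O(1/\Delta)$. Thus $s_n^{-2}=O(1/\Delta)$. Since $\mathbb P[\Delta\le t\mid x_n]=O(nt^d)$ and $d\ge2$, we get $\mathbb E[s_n^{-2}\mid x_n]=O(n^{1/d})$.

With $W=1$, it follows that $\|\eta-f\|_W^2=O(n\cdot h\cdot n^{1/d})=O(n)$. Theorem 6.1 then gives $\mathbb E[B_n^2]=O(n)$.

Finally, $\|\varphi_x-\varphi_{x'}\|_K^2\le2\|x-x'\|$. The span of the features of a grid with $N$ points therefore gives $\delta^2=O(N^{-1/d})$ in (7.1). Taking $N\asymp n^{d/(d+1)}$ yields $\mathbb E[T_n]/n=O(n^{-1/(d+1)})$. ∎

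**Proof of Proposition 7.2.** We adapt the classical lower bound of Ehrenfeucht et al. (1989). Let $T=T(B)$, and let $A$ have $T$ points with $\operatorname{tr}K_A^{-1}\le B^2$. Keep the $L=\lfloor T/4\rfloor$ points with the smallest diagonal entries in $K_A^{-1}$, and call this set $A'$. Deleting points can only decrease the remaining diagonal entries of the inverse, so $\operatorname{tr}K_{A'}^{-1}\le B^2/4$.

Label $A'$ uniformly at random, and call the labeling *admissible* if its interpolant has norm at most $B$. By Markov's inequality, it is admissible with probability at least $3/4$.

Put mass $1/(n+1)$ on each of $L-1$ points of $A'$, and the remaining mass on the last one. Let $U$ be the event that the test point does not occur in the training sample. It is independent of the labeling, and
$$
\mathbb P[U]\ge\frac{L-1}{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac{L-1}{e(n+1)}.
$$
Given $U$, every rule errs with probability at least $1/2$, while the labeling is inadmissible with probability at most $1/4$. So some admissible labeling has expected error at least $\mathbb P[U]/4$.

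For $T\ge8$ we have $L-1\ge T/12$, and $n+1\le9n/8$ because $n\ge8$. The error is therefore at least $T/(54en)\ge T/(150n)$. ∎
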